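\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cN{\mathcal{N}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\supp{\mathrm{supp}\,}

\begin{document}

\title[Best-case convergence for the closest Gaussian mixture]{Best-case convergence of the Moment-SOS hierarchy for the closest Gaussian mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be a probability measure with an exponential moment, and let $\tau$ be its squared Wasserstein distance to the mixtures of nondegenerate Gaussians with parameters in a compact basic semi-algebraic set. Lasserre approximates $\tau$ from below by the values $\tau_n$ of a hierarchy of semidefinite relaxations. We bound the speed of this hierarchy on \emph{every} instance where $\tau$ exceeds Gelbrich's lower bound, which uses only means and covariances. On all such instances: (i) in any dimension, convergence is neither finite nor geometric; (ii) in dimension one, $\tau-\tau_n\geq\exp(-\Lambda n/\log n)$ for infinitely many $n$, with an absolute constant $\Lambda$; (iii) in dimension one, if $\mu$ has a density bounded below by a multiple of a Gaussian density, then $\tau-\tau_n\geq\exp(-C\sqrt n)$ for some $C$ and infinitely many $n$. Two explicit examples show that (ii) and (iii) are sharp up to the constant in the exponent. The proofs show that fast convergence makes the optimal transport map entire. We then apply Koebe's theorems in one variable, and the J\"orgens--Calabi--Pogorelov theorem in several.
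\end{abstract}

\maketitle

\section{Introduction}

In polynomial optimization the Moment-SOS hierarchy usually does much better than its worst case. There are instances on which it converges slowly \cite{stengle,baldi-slot}, but under the Archimedean condition it is generically exact at a finite order \cite{nie}. It is natural to hope for similar behavior when the hierarchy is applied to optimal transport.

In \cite{lasserre}, Lasserre uses it to compute the Wasserstein distance from a measure $\mu$ to the Gaussian mixtures whose parameters lie in a compact set $S$. He proves that the relaxations converge, without a rate, and that all of them are exact if $\mu$ is itself such a mixture. Djura\v{s}inovi\'c, Lasserre and Magron \cite{DLM} extend the method to other families, and propose a rank condition as a test for finite convergence. This leaves open how good the method can be when $\mu$ is \emph{not} a mixture with parameters in $S$. We show that finite or geometric convergence requires an optimal transport map that is affine. In dimension one we find the best rate that is possible otherwise.

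\subsection*{Statement of the problem and contribution}

\paragraph{Statement of the problem}
Let $\cN_\theta$ be the Gaussian measure on $\R^d$ with parameter $\theta$. As in \cite{lasserre}, $\theta=(m,\sigma)$ consists of the mean and standard deviation if $d=1$, and of the mean and covariance matrix if $d>1$. For a probability measure $\phi\in\mathscr{P}(S)$ put $\nu_\phi=\int_S\cN_\theta\,\d\phi(\theta)$. We call $\nu_\phi$ an \emph{$S$-mixture}, and define
\[
\tau\,=\,\min_{\phi\in\mathscr{P}(S)}W_2(\mu,\nu_\phi)^2\,.
\]
The following assumption is in force throughout.

\begin{ass}\label{ass}
The set $S=\{\theta: u_j(\theta)\geq0,\ j=1,\dots,s\}$, where the $u_j$ are polynomials, is nonempty and compact, and $\cN_\theta$ is nondegenerate for every $\theta\in S$. The probability measure $\mu$ satisfies $\int e^{c|x|}\,\d\mu<\infty$ for some $c>0$.
\end{ass}

Let $\tau_n\leq\tau$ be the value of Lasserre's relaxation of order $n$, recalled in \eqref{relax}. It uses the moments of $\mu$ up to degree $2n$. There is also an elementary lower bound that uses moments of degree at most two. Write $\rho^G$ for the Gaussian measure, possibly degenerate, with the same mean and covariance as $\rho$. Gelbrich \cite{gelbrich} proved that $W_2(\mu^G,\nu^G)\leq W_2(\mu,\nu)$, and so
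\[
\tau_G\,:=\,\inf_{\phi\in\mathscr{P}(S)}W_2(\mu^G,\nu_\phi^G)^2\,\leq\,\tau\,.
\]
Higher moments are needed exactly when $\tau>\tau_G$. We ask how fast $\tau-\tau_n$ can tend to zero on the \emph{most favorable} instance with $\tau>\tau_G$.

\paragraph{Contribution}
I. The equality $\tau=\tau_G$ holds if and only if the optimal map from a closest mixture to $\mu$ is affine. In that case, if $d=1$ and $S$ is a rectangle with its usual description, the relaxation of order $2$ is exact (Proposition \ref{prop-affine}).

II. If $d=1$ and $\tau>\tau_G$, then
\[
\tau-\tau_n\,\geq\,\exp(-\Lambda\, n/\log n)\quad\mbox{for infinitely many $n$},
\]
where $\Lambda$ depends on neither $\mu$ nor $S$. If in addition $\mu$ dominates a multiple of a nondegenerate Gaussian, the bound improves to $\exp(-C\sqrt n)$, with $C$ depending on the instance (Theorem \ref{th-lower}). This additional condition holds for every finite mixture of nondegenerate Gaussians. Both orders, $n/\log n$ and $\sqrt n$, are attained by the semidefinite hierarchy itself, for explicit measures $\mu$ and $S=[0,1]\times[1,2]$ (Theorem \ref{th-upper}).

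III. In every dimension, $\tau>\tau_G$ implies $\limsup_n(\tau-\tau_n)^{1/n}=1$ (Theorem \ref{th-multi}). In particular no relaxation is then exact. It follows that flatness of the moment matrix of the mixing measure does not certify exactness (Corollary \ref{cor-flat}).

Earlier quantitative work on such relaxations gives \emph{upper} bounds on the error. See \cite{STL,GM} for generalized moment problems on compact sets, and \cite{ACEL,DNP} for optimal transport with finitely many moment constraints. The Moment-SOS approach to optimal transport with fixed marginals is developed in \cite{mula-nouy}. The lower bounds of \cite{stengle,baldi-slot} concern specially chosen polynomial optimization problems. We know of no published lower bound for the hierarchy of \cite{lasserre}. Those proved here hold instance by instance, and they persist if sums of squares are replaced with any other certificate of positivity (Remark \ref{rem-any}).

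Several ideas are borrowed. Deducing analyticity from fast polynomial approximation goes back to Bernstein. Lemma \ref{lem-stab} is an elementary relative of the stability estimates for Brenier potentials in \cite{DM}. In the examples, we write the slack in Kantorovich's dual as a sum of squares of smooth functions, as in \cite{vacher}, and then truncate these functions, as in \cite{bach-rudi}.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

The letters $c,C$ denote positive constants that may depend on the instance and change from line to line. We write $\|\cdot\|_K$ for the supremum norm on $K$, and $\mathbb{D}(x,t)$ for the open complex disc with center $x$ and radius $t$. The univariate Gaussian with parameter $(m,\sigma)$ is also written $\cN(m,\sigma^2)$.

\paragraph{The relaxations}
For $g\in\R[y]$, the function $\hat g(\theta):=\int g\,\d\cN_\theta$ is a polynomial of degree at most $\deg g$. Put $u_0=1$. For $2n\geq\max_j\deg u_j$, the relaxation of order $n$ in \cite{lasserre} is
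\begin{equation}\label{relax}
\begin{array}{rll}
\tau_n=\displaystyle\inf_{\lambda,\phi}\ \lambda(|x-y|^2):
&\lambda(q(x))=\int q\,\d\mu,\quad \lambda(g(y))=\phi(\hat g)&(\deg q,\deg g\leq 2n),\\
&\lambda(p^2)\geq0&(\deg p\leq n),\\
&\phi(u_jp^2)\geq0&(\deg u_jp^2\leq 2n),
\end{array}
\end{equation}
where $\lambda$ and $\phi$ are linear functionals on $\R[x,y]_{2n}$ and $\R[\theta]_{2n}$. The sequence $(\tau_n)$ is nondecreasing.

For $d=1$, a \emph{rectangle} is a set $S=[m_0,m_1]\times[\sigma_0,\sigma_1]$ with nonempty interior, described by its four affine inequalities and possibly a redundant ball constraint. We will use the identity
\begin{equation}\label{interval}
2(1-t^2)\,=\,(1+t)^2(1-t)+(1-t)^2(1+t)\,.
\end{equation}

\paragraph{Brenier potentials}
By Assumption \ref{ass}, the $S$-mixtures have uniformly sub-Gaussian tails. Moreover there is a Gaussian probability measure $\gamma$, with density proportional to $e^{-a|y|^2}$, such that
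\begin{equation}\label{dom}
\gamma\,\leq\,C\,\nu_\phi\quad\mbox{for all }\phi\in\mathscr{P}(S)\,.
\end{equation}
A closest mixture exists because $\mathscr{P}(S)$ is weakly compact. Fix one and call it $\nu$. By Brenier's theorem \cite{brenier,villani} there is a convex $\psi:\R^d\to\R$, unique up to a constant, whose gradient
\[
R\,:=\,\nabla\psi
\]
pushes $\nu$ forward to $\mu$. The law $\lambda^*$ of $(R(y),y)$ for $y\sim\nu$ is the optimal plan. With $\psi^*$ the Legendre transform of $\psi$,
\begin{equation}\label{kanto}
W_2(\mu,\nu)^2\,=\,\int(|x|^2-2\psi^*)\,\d\mu+\int(|y|^2-2\psi)\,\d\nu\,.
\end{equation}

\paragraph{Classical inequalities}
For $I=[\bar x-\ell,\bar x+\ell]$, let $E_\omega(I)$ be the closed filled ellipse with foci $\bar x\pm\ell$ and minor semi-axis $\ell\sinh\omega$. It contains the closed disc with center $x\in I$ and radius $\omega\sqrt{\ell^2-(x-\bar x)^2}$. We use the following facts \cite{devore,duren,garnett}.

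(F1) If $\deg p\leq N$ and $N\geq1$, then $\|p'\|_I\leq N^2\ell^{-1}\|p\|_I$ (Markov), $\|p\|_I\leq CN^2\ell^{-1}\int_I|p|$ (Nikolskii), and $\|p\|_{E_\omega(I)}\leq e^{N\omega}\|p\|_I$ (Bernstein). If $f$ is holomorphic near $E_\omega(I)$, its $j$th Chebyshev coefficient on $I$ has modulus at most $2e^{-j\omega}\|f\|_{E_\omega(I)}$. On products of intervals these apply one variable at a time.

(F2) If $f$ is holomorphic and injective on $\mathbb{D}(0,1)$, its image contains the disc $\mathbb{D}(f(0),|f'(0)|/4)$, and $|f(z)-f(0)|\leq|f'(0)|(1-|z|)^{-2}$ (Koebe).

(F3) Let $f$ be holomorphic on $\mathbb{D}(0,1)$ with $|f|\leq M$, and let $|f|\leq\delta$ on one radius, where $\delta\leq1\leq M$. Then $|f(z)|\leq M\delta^{(1-|z|)/\pi}$. This is the two-constants theorem, since the radius has harmonic measure at least $\frac2\pi\arcsin\frac{1-|z|}{1+|z|}$ at $z$.

\subsection{Intermediate results}

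No regularity of $\mu$ or $R$ is assumed here.

\begin{lemma}\label{lem-growth}
Every subgradient $x$ of $\psi$ at $y$ satisfies $|x|\leq C(1+|y|^2)$. The same constant works for the Brenier potential from any $S$-mixture to $\mu$.
\end{lemma}

\begin{proof}
By monotonicity, $R(y+z)\cdot z\geq x\cdot z$. Hence $|R(y+z)|\geq|x|/2$ for almost all $z$ with $|z|\leq1$ and $x\cdot z\geq|x||z|/2$. The volume of this set is bounded below, so \eqref{dom} gives
\[
e^{c|x|/2}e^{-a(|y|+1)^2}\,\leq\, C\int e^{c|R|}\,\d\nu\,=\,C\int e^{c|x'|}\,\d\mu(x')\,<\,\infty\,.\qedhere
\]
\end{proof}

Let $Z=\supp\mu\times\R^d$. Let $\bar\tau_n$ be the infimum of $\int|x-y|^2\,\d\lambda$ over all finitely supported probability measures $\lambda$ on $Z$ whose marginals have the same moments as $\mu$ and $\nu$ up to degree $2n$. Together with a mixing measure of $\nu$, such a $\lambda$ is feasible for \eqref{relax}. Therefore
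\begin{equation}\label{def-eps}
\eps_n\,:=\,\tau-\bar\tau_n\,\leq\,\tau-\tau_n\,.
\end{equation}
The sequence $(\eps_n)$ is nonincreasing.

\begin{lemma}\label{lem-dual}
There are polynomials $q_n,g_n$ of degree at most $2n$ such that $F_n(x,y):=q_n(x)+g_n(y)-x\cdot y$ is nonnegative on $Z$ and $\int F_n\,\d\lambda^*=\eps_n/2$. In particular $\eps_n\geq0$.
\end{lemma}

\begin{proof}
Let $\Phi(x,y)$ be the vector of all monomials $x^\alpha$ and $y^\alpha$ with $1\leq|\alpha|\leq2n$, and let $K$ be the convex hull of $\Phi(Z)$. For $\xi\in K$, let $V(\xi)$ be the infimum of $\int|x-y|^2\,\d\lambda$ over finitely supported probability measures on $Z$ with $\int\Phi\,\d\lambda=\xi$. Then $V$ is finite and convex on $K$.

The point $\xi^*=\int\Phi\,\d(\mu\otimes\nu)$ lies in the closure of $K$. An affine function that is nonnegative on $K$ and zero at $\xi^*$ vanishes on $\Phi(Z)$, because $Z=\supp(\mu\otimes\nu)$. So $\xi^*$ is in the relative interior of $K$, and $V$ has a subgradient there. This gives polynomials $\tilde q,\tilde g$ of degree at most $2n$ with $\tilde q(x)+\tilde g(y)\leq|x-y|^2$ on $Z$ and $\int\tilde q\,\d\mu+\int\tilde g\,\d\nu=V(\xi^*)=\bar\tau_n$. Take $q_n=(|x|^2-\tilde q)/2$ and $g_n=(|y|^2-\tilde g)/2$.
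\end{proof}

By moving a constant from $g_n$ to $q_n$, we arrange that $\int(g_n-\psi)\,\d\gamma=0$.

\begin{lemma}\label{lem-stab}
We have $\displaystyle\int|g_n-\psi|\,\d\gamma+\int|q_n-\psi^*|\circ R\,\d\gamma\,\leq\,C\sqrt{\eps_n}$.
\end{lemma}

\begin{proof}
Put $b=g_n-\psi$ and $f(y)=F_n(R(y),y)$. Then $f\geq0$ almost everywhere, and $\int f\,\d\gamma\leq C\eps_n$ by \eqref{dom}. Call $y$ \emph{good} if $\psi$ is differentiable at $y$ and $R(y)\in\supp\mu$. Almost every point is good. For good $y,y'$, the inequality $F_n(R(y),y')\geq0$ and the convexity of $\psi$ give
\[
g_n(y')-g_n(y)\geq R(y)\cdot(y'-y)-f(y),\qquad \psi(y')-\psi(y)\leq R(y')\cdot(y'-y).
\]
Subtracting, and then exchanging $y$ and $y'$, we obtain
\[
|b(y')-b(y)|\,\leq\, f(y)+f(y')+(R(y')-R(y))\cdot(y'-y)\,.
\]
Now let $y,y'$ be independent with law $\gamma$. Apply this to consecutive points $y_j=y+j(y'-y)/k$. The last terms telescope, so almost surely
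\[
|b(y')-b(y)|\,\leq\,2\sum_{j=0}^kf(y_j)+\frac1k\,(R(y')-R(y))\cdot(y'-y)\,.
\]
Each $y_j$ is a centered Gaussian whose covariance is that of $\gamma$ times a factor in $[1/2,1]$. Its law is therefore at most $2^{d/2}\gamma$. By Jensen's inequality and Lemma \ref{lem-growth},
\[
\int|b|\,\d\gamma\,\leq\,\mathbb{E}\,|b(y')-b(y)|\,\leq\, C(k\eps_n+1/k)\,.
\]
Optimizing over $k$ bounds the first integral in the statement. For the second, note that $(q_n-\psi^*)\circ R=f-b$.
\end{proof}

\begin{lemma}\label{lem-entire}
(i) If $n^{-1/2}\log(1/\eps_n)\to+\infty$, then $\psi$ extends to an entire function on $\C^d$.

(ii) If $\eps_n\leq e^{-cn/\log n}$ for all large $n$, then $|\psi(z)|\leq Ce^{C|z|^3}$.

(iii) If $\eps_n\leq e^{-cn}$ for all large $n$, then $|\psi(z)|\leq Ce^{C|z|^2}$.
\end{lemma}

\begin{proof}
Let $h_k$ be the orthonormal polynomials of $\cN(0,1)$. Cram\'er's inequality states that $|h_k(y)|\leq Ce^{y^2/4}$ on $\R$. Cauchy's estimate on $|t|=\sqrt k$ for $e^{tz-t^2/2}=\sum_k h_k(z)t^k/\sqrt{k!}$ gives $|h_k(z)|\leq C(k+1)^{1/4}e^{\sqrt k|z|}$ on $\C$. Expand a polynomial $p$ of degree at most $N$ in products of the $h_k$. The first bound controls the coefficients, and the second then yields
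\[
|p(z)|\,\leq\, CN^{2d}e^{\sqrt N|z|}\int_{\R^d}|p(y)|\,e^{-|y|^2/4}\,\d y\,,\qquad z\in\C^d.
\]
After a dilation, this and Lemma \ref{lem-stab} give
\[
|g_{n+1}(z)-g_n(z)|\,\leq\,Cn^{2d}e^{C\sqrt n|z|}\sqrt{\eps_n}\,.
\]
In case (i), $(g_n)$ therefore converges locally uniformly on $\C^d$, and its limit equals $\psi$ on $\R^d$ by Lemma \ref{lem-stab}. For (ii), sum over $n$ using $C\sqrt n|z|\leq n^{3/4}+C'|z|^3$. For (iii), use $C\sqrt n|z|\leq cn/4+C'|z|^2$.
\end{proof}

By Cauchy's estimates, bounds of the same form hold for the derivatives of $\psi$.

\section{Main result}

\subsection{The instances where two moments suffice}

\begin{proposition}\label{prop-affine}
Under Assumption \ref{ass}, in any dimension, the following are equivalent:

(a) $\tau=\tau_G$;

(b) for every closest mixture, the optimal map $R$ is affine;

(c) for some closest mixture, the optimal map $R$ is affine.

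\noindent If they hold, $d=1$ and $S$ is a rectangle, then $\tau_n=\tau$ for all $n\geq2$.
\end{proposition}

The proofs for this section are in Section \ref{appendix}. Condition (c) is very restrictive. For instance, it forces $\supp\mu$ to be an affine subspace, so $\tau>\tau_G$ for every compactly supported $\mu$ other than a Dirac measure.

\begin{ex}\label{ex1}
Let $S=[0,1]\times[1,2]$, and let $\mu$ have mean at most $0$ and variance at most $1$. Every $S$-mixture has mean at least $0$ and variance at least $1$, with equality in both only for $\cN(0,1)$. So $\tau_G$ is attained at $\cN(0,1)$ alone. By Proposition \ref{prop-affine}, $\tau>\tau_G$ unless $\mu$ is a single Gaussian or a Dirac measure.
\end{ex}

\subsection{Lower bounds for all other instances}

\begin{thm}\label{th-lower}
Let $d=1$, let Assumption \ref{ass} hold, and suppose that $\tau>\tau_G$.

(i) With $\Lambda=40000$, we have $\tau-\tau_n\geq\exp(-\Lambda n/\log n)$ for infinitely many $n$.

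(ii) If $\mu$ has a density bounded below by $c_1e^{-c_2x^2}$ for some $c_1,c_2>0$, then there is $C$ such that $\tau-\tau_n\geq\exp(-C\sqrt n)$ for infinitely many $n$.
\end{thm}

We have not tried to optimize $\Lambda$. For a rectangle the result is a dichotomy: either the second relaxation is exact, or none is and the bound (i) applies.

\begin{remark}\label{rem-any}
Theorems \ref{th-lower} and \ref{th-multi} are proved for the smaller quantity $\eps_n$ in \eqref{def-eps}, which is defined by true measures. They therefore remain valid if \eqref{relax} is strengthened by any constraints that hold for all probability measures on $\supp\mu\times\R^d$ and on $S$. They also remain valid if a closest mixture is given in advance. The obstruction comes from matching the marginals only up to degree $2n$.
\end{remark}

\subsection{Both lower bounds are attained}

For $\beta\in\{0,1\}$, let $\mu_\beta$ be the image of $\cN(0,1)$ under the increasing map
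\begin{equation}\label{def-R}
R_\beta(y)\,=\,-1+\frac14\int_0^y\Bigl(\beta+\int_0^1e^{-s^2v^2}\,\d s\Bigr)\,\d v\,.
\end{equation}
Both measures are sub-Gaussian. The map $R_0$ grows logarithmically. The map $R_1$ is bi-Lipschitz, so $\mu_1$ satisfies the hypothesis of Theorem \ref{th-lower}(ii).

\begin{thm}\label{th-upper}
Let $S$ be the rectangle $[0,1]\times[1,2]$. For $\mu=\mu_0$ and for $\mu=\mu_1$ we have $\tau>\tau_G$. There is $c>0$ such that, for all large $n$,
\[
\tau-\tau_n\leq e^{-cn/\log n}\quad\mbox{if }\mu=\mu_0\,,\qquad\quad
\tau-\tau_n\leq e^{-c\sqrt n}\quad\mbox{if }\mu=\mu_1\,.
\]
\end{thm}

\section{The multivariate case}

An injective entire function of one variable is affine. For $d\geq2$, the space $\C^d$ has many nonlinear automorphisms and Koebe's theorems fail. We use convexity instead, through the theorem of J\"orgens, Calabi and Pogorelov \cite{jorgens,calabi,pogorelov}: \emph{a smooth convex function on $\R^d$ whose Hessian determinant is a positive constant is a quadratic polynomial.}

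\begin{thm}\label{th-multi}
Let $d\geq1$, let Assumption \ref{ass} hold, and suppose that $\tau>\tau_G$. Then $\limsup_{n\to\infty}(\tau-\tau_n)^{1/n}=1$. In particular $\tau_n<\tau$ for every $n$.
\end{thm}

\begin{proof}
Suppose that $\eps_n\leq e^{-cn}$ for all large $n$. We show that $\psi$ is quadratic, which contradicts Proposition \ref{prop-affine}. By Lemma \ref{lem-entire}, $\psi$ is entire and $|\psi(z)|\leq Ce^{C|z|^2}$. Besides this, we use only Lemma \ref{lem-growth} and the estimate for $q_n$ in Lemma \ref{lem-stab}.

\emph{Step 1: reduction to strictly convex $\psi$.}
Let $x_0+W$ be the affine hull of $R(\R^d)$, and let $\pi_W$ be the orthogonal projection on $W$. Then $\psi(y)=x_0\cdot y+\psi_0(\pi_Wy)$ for a convex function $\psi_0$ on $W$, and $\psi^*(x_0+x)=\psi_0^*(x)$ for $x\in W$. The three properties just listed pass to $\psi_0$, with the polynomials $q_n(x_0+\cdot)|_W$. If $W=\{0\}$ we are done, so we may assume that $W=\R^d$.

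If $\psi$ were affine on a segment with direction $v$, it would be affine on the whole line by analyticity. Every supporting affine function of $\psi$ would then have the same slope along $v$. So $v\cdot R$ would be constant, contrary to $W=\R^d$. Hence $\psi$ is strictly convex. By \cite[Theorem 26.5 and Lemma 26.2]{rock}, $R$ is a homeomorphism onto the interior $\Omega$ of the domain of $\psi^*$, with inverse $\nabla\psi^*$. Moreover, for $x\in\Omega$ and $x'\in\partial\Omega$,
\begin{equation}\label{steep}
\frac{\d}{\d t}\,\psi^*(x+t(x'-x))\to+\infty\quad\mbox{as }t\uparrow1\,.
\end{equation}

\emph{Step 2: $\Omega=\R^d$ and $\psi^*$ is entire.}
Let $K\subset\Omega$ be compact. The Jacobian of $R$ is bounded on the compact set $R^{-1}(K)$, so Lemma \ref{lem-stab} gives $\int_K|q_n-\psi^*|\,\d x\leq C_Ke^{-cn/2}$. Cover $K$ by finitely many cubes in $\Omega$ and apply Nikolskii's inequality. We find that $q_n\to\psi^*$ uniformly on $K$, and
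\[
\|q_{n+1}-q_n\|_K\,\leq\,C_K\,e^{-cn/3}\,.
\]
The rate does not depend on $K$. Fix $\omega>0$ with $2d\omega<c/3$.

Suppose that there is $x'\in\partial\Omega$, and take $x\in\Omega$. By Bernstein's inequality, the polynomials $t\mapsto q_n(x+t(x'-x))$ converge uniformly on $E_\omega([0,1-\delta])$ for each $\delta\in(0,1)$. For small $\delta$ this ellipse is a neighborhood of $[0,1]$, which contradicts \eqref{steep}. So $\Omega=\R^d$. In the same way $(q_n)$ converges uniformly on $E_\omega([-L,L])^d$ for every $L$. These sets exhaust $\C^d$, so $\psi^*$ is entire.

\emph{Step 3: the Hessian determinant.}
The identity $\nabla\psi^*\circ\nabla\psi=\mathrm{id}$ extends to $\C^d$. Hence $\det\nabla^2\psi$ has no complex zeros, and it equals $e^P$ with $P$ entire and real on $\R^d$. Since $\mathrm{Re}\,P(z)\leq C(1+|z|^2)$, the Borel--Carath\'eodory inequality shows that $P$ is a polynomial of degree at most $2$. By Lemma \ref{lem-growth},
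\[
\int_{|y|\leq r}e^{P}\,\d y\,=\,\mathrm{vol}\,R(\{|y|\leq r\})\,\leq\, Cr^{2d}\qquad(r\geq1)\,.
\]
If $P$ were unbounded above on $\R^d$, it would grow at least linearly on a tube around some ray, and this bound would fail. So $P$ is bounded above. Either $P$ is constant, or after a rotation
\begin{equation}\label{decay}
\det\nabla^2\psi(y)\,\leq\,Ce^{-cy_1^2}\,,\qquad y\in\R^d.
\end{equation}

\emph{Step 4: \eqref{decay} is impossible.}
Normalize $\psi(0)=0$, so that $\psi^*\geq0$. Since $\psi(y)\leq C(1+|y|^3)$, there is $c_0>0$ such that $\psi^*(re_1)\geq c_0r^{3/2}$ for large $r$. Fix a large $r$; the constants below do not depend on it. Put $x^0=re_1$ and $\delta_j=2^{-j-2}$. Let $x^{j+1}$ maximize $\psi^*$ on the closed ball $B(x^j,2\delta_j)$, and put $M_j=\psi^*(x^j)$. All these balls lie in $B(re_1,1)$, so $(M_j)$ is nondecreasing and bounded.

By convexity, $\psi^*\geq M_j$ on some half $H$ of the ball $B(x^j,\delta_j)$. For $x\in H$, convexity also gives
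\[
\partial_1\psi^*(x)\,\geq\,\frac{\psi^*(x)-\psi^*(0,x_2,\dots,x_d)}{x_1}\,\geq\,\frac{M_j-C}{r+1}\,\geq\,\frac{M_j}{2r}\,,\qquad|\nabla\psi^*(x)|\leq\frac{M_{j+1}}{\delta_j}\,.
\]
Therefore, by \eqref{decay},
\[
c\,\delta_j^d\,\leq\,\mathrm{vol}\,H\,=\int_{\nabla\psi^*(H)}\det\nabla^2\psi\,\d y\,\leq\, C\,(M_{j+1}/\delta_j)^d\exp(-cM_j^2/r^2)\,.
\]
That is, $M_{j+1}\geq c\,4^{-j}\exp(cM_j^2/r^2)$. Suppose that $M_j\geq2^jc_0r^{3/2}$, as is the case for $j=0$. Then $M_{j+1}\geq c\,4^{-j}\exp(c\,c_0^2\,4^jr)\geq2^{j+1}c_0r^{3/2}$, provided $r$ exceeds a threshold independent of $j$. Thus $M_j\to\infty$, a contradiction.

So $\det\nabla^2\psi$ is a positive constant, and $\psi$ is quadratic by the J\"orgens--Calabi--Pogorelov theorem.
\end{proof}

\begin{coro}\label{cor-flat}
Let $S=\{\theta_0\}$ be described by $-|\theta-\theta_0|^2\geq0$, and let Assumption \ref{ass} hold. Suppose that $\mu$ is not a (possibly degenerate) Gaussian. Then at every order $n$ the moment matrix of every feasible $\phi$ has rank one, and yet $\tau_n<\tau$.
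\end{coro}

\begin{proof}
The constraints force $\phi(p^2)=0$ whenever $p(\theta_0)=0$ and $\deg p\leq n$, so the rank is one. As $\mu$ is not an affine image of $\cN_{\theta_0}$, Proposition \ref{prop-affine} gives $\tau>\tau_G$, and Theorem \ref{th-multi} applies.
\end{proof}

Thus the implication from flatness to finite convergence stated in \cite[Theorem 3.1]{DLM} needs an additional hypothesis. There is no conflict with \cite{lasserre}, where flatness is followed by a check of all remaining moments.

\section{Conclusion}

Under Assumption \ref{ass}, the asymptotic convergence proved in \cite{lasserre} cannot be improved to finite or geometric convergence on any instance with $\tau>\tau_G$. For $d=1$, the fastest rate on such instances is $\exp(-\Theta(n/\log n))$. It is $\exp(-\Theta(\sqrt n))$ among inputs whose density has a Gaussian lower bound. Our lower bounds hold along a subsequence. This rules out any faster rate, but it does not bound the error from below at each given order. We also do not know whether $n/\log n$ remains the threshold when $d\geq2$.

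\section{Appendix}\label{appendix}

\subsection{Proof of Proposition \ref{prop-affine}}

We first prove the optimality condition
\begin{equation}\label{first}
\int(|y|^2-2\psi)\,\d(\nu'-\nu)\,\geq\,0\quad\mbox{for every $S$-mixture }\nu'.
\end{equation}
For $0<t\leq1$, let $\psi_t$ be the Brenier potential from $\nu_t=(1-t)\nu+t\nu'$ to $\mu$, with $\psi_t(0)=\psi(0)$. By \eqref{kanto} for $\nu_t$ and weak duality for $\nu$,
\[
\tau\,\leq\, W_2(\mu,\nu_t)^2\,\leq\,\tau+t\int(|y|^2-2\psi_t)\,\d(\nu'-\nu)\,.
\]
So \eqref{first} holds with $\psi_t$ in place of $\psi$. By Lemma \ref{lem-growth}, along some sequence $t\to0$ the $\psi_t$ converge locally uniformly to a convex function, and their gradients converge almost everywhere. The gradient of the limit pushes $\nu$ to $\mu$, so the limit is $\psi$. Dominated convergence gives \eqref{first}.

(c)$\Rightarrow$(a). If $\psi$ is quadratic, then $\psi^*$ is quadratic on the affine space $R(\R^d)$, which carries both $\mu$ and $\mu^G$. Integrals of quadratics depend only on means and covariances. So for every $S$-mixture $\nu'$, weak duality, \eqref{first} and \eqref{kanto} give
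\[
W_2(\mu^G,(\nu')^G)^2\,\geq\,\int(|x|^2-2\psi^*)\,\d\mu+\int(|y|^2-2\psi)\,\d\nu'\,\geq\,\tau\,.
\]

(a)$\Rightarrow$(b). Let $\nu$ be any closest mixture. By (a) and Gelbrich's inequality, $W_2(\mu^G,\nu^G)^2=\tau$. The Brenier potential $\psi_G$ from $\nu^G$ to $\mu^G$ is quadratic, and $\psi_G^*$ is quadratic on $\supp\mu^G\supset\supp\mu$. Hence
\[
2\int\bigl(\psi_G^*(x)+\psi_G(y)-x\cdot y\bigr)\,\d\lambda^*\,=\,\tau-W_2(\mu^G,\nu^G)^2\,=\,0\,.
\]
The integrand is nonnegative and vanishes only where $x=\nabla\psi_G(y)$. So $R=\nabla\psi_G$. The implication (b)$\Rightarrow$(c) is trivial.

Finally let $d=1$, let $S$ be a rectangle, and let $\psi(y)=\alpha y^2/2+by$. Put
\[
G(\theta)\,=\,\int(y^2-2\psi)\,\d\cN_\theta\,=\,(1-\alpha)(m^2+\sigma^2)-2bm\,.
\]
By \eqref{kanto} and \eqref{first}, $\tau=\int(x^2-2\psi^*)\,\d\mu+\min_SG$. Let $(\lambda,\phi)$ be feasible at an order $n\geq2$. Then
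\[
\lambda((x-y)^2)\,\geq\,\int(x^2-2\psi^*)\,\d\mu+\phi(G)\,.
\]
Indeed, if $\alpha>0$ the difference between the two sides is $\lambda((x-\alpha y-b)^2)/\alpha$. If $\alpha=0$ then $\mu=\delta_b$, so $\lambda((x-b)y)=0$ by Cauchy--Schwarz, and the two sides are equal.

Now $G-\min_SG$ is the sum of a quadratic in $m$ and a quadratic in $\sigma$, each nonnegative on its interval. A quadratic that is nonnegative on $[-1,1]$ is a square plus a nonnegative multiple of $1-t^2$. By \eqref{interval} we get $\phi(G)\geq\min_SG$, and so $\tau_n=\tau$.\qed

\subsection{Proof of Theorem \ref{th-lower}}

By Proposition \ref{prop-affine}, $R$ is not affine.

\emph{Part (ii).} If the claim fails, then $n^{-1/2}\log(1/\eps_n)\to\infty$, and $\psi$ is entire by Lemma \ref{lem-entire}(i). The hypotheses are now symmetric in $\mu$ and $\nu$. Both measures have an exponential moment and a Gaussian lower bound, $F_n\geq0$ on $\R^2$, and $\psi^*$ is the Brenier potential from $\mu$ to $\nu$. So Lemmas \ref{lem-growth}, \ref{lem-stab} and \ref{lem-entire} apply with the roles exchanged, and $\psi^*$ is entire too. Then $(\psi^*)'\circ R=\mathrm{id}$ on $\C$. Thus $R$ is entire and injective, hence affine, a contradiction.

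\emph{Part (i).} Suppose that $\eps_n\leq\exp(-\Lambda n/\log n)$ for all large $n$. By Lemma \ref{lem-entire}(ii), $R$ is entire and
\begin{equation}\label{cubic}
|R(z)|+|R'(z)|\,\leq\,Ce^{C|z|^3}\,.
\end{equation}
Since $R$ is not affine, it fails to be injective on some disc $\mathbb{D}(0,s_0)$. On $\R$ it is strictly increasing, with inverse $T=(\psi^*)'$.

The assumed rate is too slow to make the polynomials $P_j:=q_j'$ converge off the real axis. We therefore use just two of them. One has low degree and controls growth; the other has high degree and supplies accuracy. Let $k$ be a large integer and put
\[
r=k^{1/4},\qquad n=k^{12},\qquad\omega=\frac{\Lambda}{12\log n}\,,\qquad I=R([-r,r])=[\bar x-\ell,\bar x+\ell]\,.
\]
By Lemma \ref{lem-growth}, $c\leq\ell\leq Cr^2$. All estimates below hold for sufficiently large $k$, with constants independent of $k$.

\emph{Step 1: approximation of $T$.}
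By Lemma \ref{lem-stab}, \eqref{cubic} and the substitution $x=R(y)$, we have $\int_I|q_j-\psi^*|\,\d x\leq Ce^{Cr^3}\sqrt{\eps_j}$. For $j\geq k$ we have $r^3\leq j^{3/4}$. The inequalities of Nikolskii and Markov then give
\[
\|(q_{j+1}-q_j)^{(i)}\|_I\,\leq\,\exp\Bigl(-\frac{\Lambda j}{3\log j}\Bigr)\qquad(i=0,1,2,\quad j\geq k)\,.
\]
Summing over $j$, we see that $T$ is $C^1$ on $I$ and that
\begin{equation}\label{approx}
\|P_j-T\|_I+\|P_j'-T'\|_I\,\leq\,e^{-2j/\log j}\qquad(j\geq k)\,.
\end{equation}
In particular $\|P_k\|_I\leq r+1$. For $k\leq j<n$ we have $(2j+1)\omega\leq\Lambda j/(4\log j)$. So Bernstein's inequality gives
\begin{equation}\label{two}
\|P_n-P_k\|_{E_\omega(I)}\,\leq\,\sum_{j\geq k}\exp\Bigl(-\frac{\Lambda j}{12\log j}\Bigr)\,\leq\,1\,.
\end{equation}

\emph{Step 2: a point where $T$ is steep.}
The function $\vartheta(y)=\arcsin((R(y)-\bar x)/\ell)$ increases by $\pi$ on $[-r,r]$. Hence there is $y_0\in[\sqrt r,r/2]$ with
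\[
y_0\,\vartheta'(y_0)\,\leq\,\frac{\pi}{\log(\sqrt r/2)}\,\leq\,\frac{26}{\log k}\,.
\]
Put $x_0=R(y_0)$ and $w=\omega\sqrt{\ell^2-(x_0-\bar x)^2}$. Then $w\leq\ell$ and $\mathbb{D}(x_0,w)\subset E_\omega(I)$. As $T'(x_0)R'(y_0)=1$,
\begin{equation}\label{big}
w\,T'(x_0)\,=\,\frac{\omega}{\vartheta'(y_0)}\,\geq\,\frac{\Lambda\, y_0}{144\cdot26}\,\geq\,10\,y_0\,.
\end{equation}

\emph{Step 3: $P_n$ is injective on most of a disc where $P_k$ is not large.}
Let $t$ be the largest number in $(0,w]$ such that $|P_k|\leq k^3$ on $\mathbb{D}(x_0,t)$. We check that $t\geq k^{-3}$. Markov's inequality gives $\|P_k^{(i)}\|_I\leq(Ck^2)^i(r+1)$ for all $i$. With $i=1$ and \eqref{approx}, this gives $T'(x_0)\leq k^3$, and so $w\geq k^{-3}$ by \eqref{big}. By Taylor's formula it also gives $|P_k|\leq2(r+1)$ on $\mathbb{D}(x_0,k^{-3})$.

Consider the entire function $f(x)=R(P_n(x))-x$. On $\mathbb{D}(x_0,t)$ we have $|f|\leq e^{Ck^9}$, by \eqref{cubic} and \eqref{two}. On $I$ we have $|f|=|R\circ P_n-R\circ T|\leq e^{-n/\log n}$, by \eqref{cubic} and \eqref{approx}. Since $t\leq\ell$, the interval $I$ contains a radius of the disc. By (F3),
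\[
|f|\,\leq\,\exp\Bigl(Ck^9-\frac{k^{11}}{12\pi\log k}\Bigr)\,\leq\, e^{-k}\quad\mbox{on }\mathbb{D}(x_0,(1-1/k)t)\,.
\]
Put $t'=(1-2/k)t$. Cauchy's estimate gives $|f'|\leq k^4e^{-k}\leq1/2$ on $\mathbb{D}(x_0,t')$, so $R\circ P_n=\mathrm{id}+f$ is injective there. Consequently $P_n$ is injective on this disc, and $R$ is injective on its image.

\emph{Step 4: Koebe's theorems.}
The image $P_n(\mathbb{D}(x_0,t'))$ cannot contain $\mathbb{D}(0,s_0)$, and $|P_n(x_0)-y_0|\leq1$. So the first part of (F2) gives
\begin{equation}\label{small}
t'\,|P_n'(x_0)|\,\leq\,4(y_0+1+s_0)\,\leq\,8y_0\,.
\end{equation}
The second part of (F2) and \eqref{two} now give $|P_k|\leq9rk^2$ on $\mathbb{D}(x_0,(1-3/k)t)$. As $\deg P_k\leq2k$, it follows that
\[
|P_k|\,\leq\,(1-3/k)^{-2k}\cdot9rk^2\,\leq\, Ck^{9/4}\,\leq\,k^3/2\quad\mbox{on }\mathbb{D}(x_0,t)\,.
\]
By the maximality of $t$, this forces $t=w$. Then \eqref{small}, \eqref{approx} and $w\leq Cr^2$ give $w\,T'(x_0)\leq9y_0$, which contradicts \eqref{big}.\qed

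\subsection{Proof of Theorem \ref{th-upper}}

Fix $\beta$ and write $\mu=\mu_\beta$ and $R=R_\beta$. Let $\psi$ be a primitive of $R$. We have $0<R'\leq1/2$. The function $R+1$ is odd, and it is concave and unbounded on $[0,\infty)$. Let $T=R^{-1}:\R\to\R$, and put
\[
Y=12\sqrt n\,,\qquad\ell=R(Y)+1\,,\qquad N=\lfloor(n-1)/2\rfloor\,.
\]
Since $\int_0^1e^{-s^2v^2}\,\d s\asymp(1+|v|)^{-1}$, we have $\ell\asymp\log n$ if $\beta=0$, and $\ell\asymp\sqrt n$ if $\beta=1$. We prove that, for all large $n$,
\begin{equation}\label{goal}
\tau_n\,\geq\,W_2(\mu,\cN(0,1))^2-e^{-cn/\ell}\,.
\end{equation}
As $\tau_n\leq\tau\leq W_2(\mu,\cN(0,1))^2$, this gives the stated rates and shows that $\cN(0,1)$ is a closest mixture. Its optimal map $R$ is not affine, so $\tau>\tau_G$.

Below, $\|\cdot\|_2$ and $\|\cdot\|_4$ are the $L^2$ and $L^4$ norms for $\mu\otimes\cN(0,9)$. Let $\mathcal{P}$ be the space of polynomials of degree at most $N$ in each of $x$ and $y$. Put $D(x,y)=\psi^*(x)+\psi(y)-xy$.

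\emph{Step 1: $T$ extends to a strip $|\mathrm{Im}\,x|<w_0$, on which $|\mathrm{Im}\,T|\leq(1+|\mathrm{Re}\,T|)/4$.}
Let $v\in\R$ and $|z-v|\leq(1+|v|)/5$. If $|v|\geq4$ then $\mathrm{Re}\,z^2\geq v^2/2$. So $R''(z)=-\frac z2\int_0^1s^2e^{-s^2z^2}\,\d s$ satisfies $|R''(z)|\leq C(1+|v|)^{-2}$, and this bound is trivial for $|v|\leq4$. Also $R'(v)\geq c(1+|v|)^{-1}$. Hence there is $\eta\in(0,1/5]$, independent of $v$, such that $|R'-R'(v)|\leq R'(v)/2$ on $\mathbb{D}(v,\eta(1+|v|))$.

On this disc $R$ is injective, and its image contains $\mathbb{D}(R(v),w_0)$ for some $w_0>0$ independent of $v$. The local inverses agree with $T$ on the real axis, so they glue to a function on the strip. The stated inequality holds because $\eta/(1-\eta)\leq1/4$.

\emph{Step 2: there is a sum of squares $Q\in\mathcal{P}$ with $\Delta:=\|D-Q\|_2\leq e^{-cn/\ell}$.}
Write $u=T(x)$; under $\mu$ it has law $\cN(0,1)$. By Taylor's formula and \eqref{def-R},
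\[
D=(y-u)^2\int_0^1(1-t)\,R'((1-t)u+ty)\,\d t=\int_{[0,1]^2}h_{s,t}^2\,\d\kappa(s,t)\,,
\]
where $\kappa=\frac14(\d s+\beta\delta_0)\otimes(1-t)\,\d t$ and
\[
h_{s,t}(x,y)\,=\,(y-u)\exp\bigl(-s^2((1-t)u+ty)^2/2\bigr)\,.
\]
We approximate $h=h_{s,t}$ by a polynomial, with bounds uniform in $(s,t)$. Put $\omega=w_0/(2\ell)$ and $J=\lfloor\omega n/8\rfloor$, and define the cutoff
\[
\chi(u)\,=\,e^{-u^2}\sum_{j\leq J}u^{2j}/j!\,.
\]
For real $u$, Chernoff's bound for the Poisson law gives $0\leq1-\chi(u)\leq1.1^{-J}e^{u^2/10}$. Hence $\|h-h\chi\|_4\leq C\cdot1.1^{-J}$.

For complex $u=u_1+iu_2$ we have $|\chi(u)|\leq2^Je^{-\mathrm{Re}\,u^2+|u|^2/2}$. If $u=T(x)$ with $x$ in the strip, then $u_2^2\leq(1+u_1^2)/8$ by Step 1. So for such $x$ and all $y\in\C$,
\[
|h\chi|\leq2^J(|y|+|u|)\,e^{-u_1^2/2+2u_2^2+(\mathrm{Im}\,y)^2/2}\leq C\,2^J(1+|y|)\,e^{(\mathrm{Im}\,y)^2/2}.
\]
Let $B=R([-Y,Y])\times[-Y,Y]$. Let $p=p_{s,t}$ be the Chebyshev expansion of $h\chi$ on $B$, truncated at degree $\lfloor N/2\rfloor\geq n/4-1$ in each variable. For large $n$, the ellipse $E_\omega(R([-Y,Y]))$ lies in the strip, and $|\mathrm{Im}\,y|\leq2\omega Y$ on $E_\omega([-Y,Y])$. By (F1),
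\[
\|h\chi-p\|_B\,\leq\,C\omega^{-2}\,Y\,2^J\exp(288\,\omega^2n-\omega n/4)\,\leq\,e^{-\omega n/8}
\]
for large $n$, because $\omega\to0$ and $\omega n\geq c\sqrt n$. In particular $\|p\|_B\leq CY$.

Outside $B$ we have $\zeta:=\max(|u|,|y|)>Y$, and $|x+1|/\ell\leq\zeta/Y$ by concavity. Bernstein's inequality in each variable, and $2v\leq e^{v^2}$, give
\[
|p|^4\,\leq\, CY^4(2\zeta/Y)^{2n}\,\leq\, CY^4e^{\zeta^2/72}\,.
\]
Also $|h|\leq2\zeta$, and the probability that $\zeta>v$ is at most $Ce^{-v^2/18}$. So the complement of $B$ contributes at most $e^{-cn}$ to $\|h\chi-p\|_4$. Altogether $\|h-p\|_4\leq e^{-cn/\ell}$. Take $Q=\int p_{s,t}^2\,\d\kappa$, and use $\|h^2-p^2\|_2\leq\|h-p\|_4\|h+p\|_4$.

\emph{Step 3: feasible functionals have polynomially bounded norms.}
Let $(\lambda,\phi)$ be feasible for \eqref{relax}. The Chebyshev polynomials satisfy $1-\mathsf{T}_i(t)^2=(1-t^2)\mathsf{U}_{i-1}(t)^2$. By \eqref{interval}, it follows that $\phi(\mathsf{T}_i(2m-1)^2)\leq1$ and $\phi(\mathsf{T}_j(2\sigma-3)^2)\leq1$ for $i,j\leq n-1$. Expanding in products of these polynomials and using Cauchy--Schwarz, we get
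\begin{equation}\label{norm-phi}
|\phi(P)|\,\leq\,4n^2\,\|P\|_S\qquad(\deg P\leq n-1)\,.
\end{equation}
Let $a_i(x)$ and $b_j(y)$, for $i,j\leq N$, be the orthonormal polynomials of $\mu$ and $\cN(0,9)$. Then $\lambda(a_i^2)=1$. Since $\cN_\theta\leq C\,\cN(0,9)$ for $\theta\in S$, \eqref{norm-phi} gives $\lambda(b_j^2)\leq Cn^2$. Hence $|\lambda(a_ib_j)|\leq Cn$, and so
\begin{equation}\label{norm-lambda}
|\lambda(P)|\,\leq\,Cn^2\,\|P\|_2\qquad(P\in\mathcal{P})\,.
\end{equation}

\emph{Step 4: proof of \eqref{goal}.}
The orthogonal projection of $D$ on $\mathcal{P}$ is $q(x)+g(y)-xy$, where $q$ and $g$ are the projections of $\psi^*$ and $\psi$. It is within $\Delta$ of both $Q$ and $D$. The functions $\psi^*-q$ and $\psi-g$ have mean zero and depend on different variables, so they are orthogonal. Thus $\|\psi-g\|_2\leq\Delta$. Since $\lambda(Q)\geq0$, \eqref{norm-lambda} gives $\lambda(q+g-xy)\geq-Cn^2\Delta$. Equivalently,
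\begin{equation}\label{almost}
\lambda((x-y)^2)\,\geq\,\int(x^2-2\psi^*)\,\d\mu+\phi(G_n)-Cn^2\Delta\,,
\end{equation}
where $G_n(\theta)=\int(y^2-2g)\,\d\cN_\theta$.

Let $G(\theta)=\int(y^2-2\psi)\,\d\cN_\theta$. Then $\|G-G_n\|_S\leq C\Delta$, and $G$ is real-analytic near $S$. Because $R+1$ is odd and $R'\leq1/2$, we have on $S$
\[
\partial_mG=2m-2\int R\,\d\cN_\theta\geq2\,,\qquad\partial_\sigma G=2\sigma-2\sigma\int R'\,\d\cN_\theta\geq1\,.
\]
Integrating along segments from the corner $(0,1)$ gives
\[
G\,=\,G(0,1)+m\,A_1^2+(\sigma-1)\,A_2^2\,,
\]
with $A_1,A_2$ positive and real-analytic near $S$. By (F1), there are polynomials $\tilde A_1,\tilde A_2$ of degree less than $N$ with $\|A_i-\tilde A_i\|_S\leq Ce^{-cn}$. The localizing constraints give $\phi(m\tilde A_1^2+(\sigma-1)\tilde A_2^2)\geq0$. So by \eqref{norm-phi},
\[
\phi(G_n)\,\geq\, G(0,1)-Cn^2(\Delta+e^{-cn})\,.
\]
Finally, $\int(x^2-2\psi^*)\,\d\mu+G(0,1)=W_2(\mu,\cN(0,1))^2$. Inserting both facts in \eqref{almost} proves \eqref{goal}, after decreasing $c$.\qed

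\end{document}
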